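# What the Nonlinear Reinforcement Scheme $NL_H$ Learns

Claude

*Autonomous unpublished manuscript*

A variable structure automaton keeps its whole experience in one vector of action probabilities. The usual design criterion for updating this vector is *absolute expediency*: the expected penalty should decrease at every step, in every stationary environment [Narendra89].

Ünsal needed an automaton that could quickly abandon a favored action, and introduced the scheme $NL_H$ for this purpose [Ünsal97, Section 6.2]. It applies a strong penalty, which a function $H$ cuts off just before a probability would become negative. The margin of the cutoff is a small number $\varepsilon$. The scheme was presented as absolutely expedient, and was simulated in environments where only one action is ever rewarded.

We ask which actions this scheme can learn when the responses are noisy. The answer has three parts:

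- The learning parameters determine an *aspiration level* $c^*$. If $\varepsilon$ is at most an explicit $\varepsilon_0$ and some action has penalty probability below $c^*$, the automaton almost surely settles on such an action. If no action does, it never settles (Theorem 1).
- The bound $\varepsilon_0$ is asymptotically sharp, including its constant. For step size $\theta\to0$ and penalty-to-reward ratio $k$, the transition is at $\frac{1+k}{8k}\,\theta\log^2(1/\theta)$. Above it, two actions that are each rejected can together exclude a perfect action forever (Theorem 2).
- The scheme is not absolutely expedient, and no absolutely expedient scheme can match its speed. It recovers an action of initial probability $x$ in $O(\log(1/x))$ steps in environments where all such schemes need order $1/x$ steps (Section 1.1 and Theorem 3).

Several earlier results are close. With a constant step, the linear reward-inaction scheme fails with positive probability whenever an inferior action can be rewarded [Lamberton04]. The softmax gradient scheme converges almost surely with any constant step, but never stops exploring [Mei24]. Natural policy gradient converges almost surely when its baseline separates the best reward from the others [Chung21, Mei21]. Those two results concern noise-free rewards, for which every update helps the best action. With noisy rewards, suitable prior information gives bounded regret to algorithms that store reward estimates [Bubeck13, Feng24]. Explicit aspiration levels in reinforcement models are studied in [Börgers00].

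Theorem 1 gives a finite expected number of mistakes under noise, with a constant step and no memory beyond the probability vector. We know of no earlier result like Theorem 2. Our use of the logarithmic growth rate of a rare action is borrowed from stochastic persistence theory [Benaïm19].

## 1 A Hidden Aspiration Level: $NL_H$ with Small $\varepsilon$

Consider $r\ge2$ actions in a stationary P-model environment. At step $n=0,1,\dots$, action $i$ is chosen with probability $p_i(n)$. It is then penalized ($\beta=1$) with probability $c_i$ and rewarded ($\beta=0$) otherwise. All $p_i(0)$ are positive.

The parameters satisfy $0<\theta<1$, $0<b\equiv k\theta<1$ and $\varepsilon>0$. If action $i$ is chosen, the scheme [Ünsal97, Equations 6.31–6.34] sets

$$p_j(n+1)=m(n)\,p_j(n)\quad(j\ne i),\qquad 1-p_i(n+1)=m(n)\,(1-p_i(n)),\tag{1.1}$$

where

$$m(n)=\begin{cases}1-\theta&\text{for }\beta=0\\ 1+bH(p_i(n))&\text{for }\beta=1\end{cases}\qquad H(x)=\min\Big\{1,\max\Big\{\frac{x}{b(1-x)}-\varepsilon,\,0\Big\}\Big\}.$$

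A penalized action therefore moves from probability $x$ to $\pi(x)=x-bH(x)(1-x)$. Let $\ell=b\varepsilon/(1+b+b\varepsilon)$. Checking the three branches of $H$ gives

$$\min\{x,\ell\}\le\pi(x)\le x,\qquad H(x)=0\text{ if }x\le\ell,\qquad \pi(x)\le b\varepsilon\text{ if }H(x)<1.\tag{1.2}$$

Define

$$u=-\log(1-\theta),\qquad v=\log(1+b),\qquad c^*=\frac{u}{u+v},\qquad \gamma_i=(u+v)(c_i-c^*).$$

We call the actions in $S=\{i:c_i<c^*\}$ *satisfactory*. The automaton *settles* if it chooses the same action at every step from some time on. Let $T$ be the first such time.

To specify the bound on $\varepsilon$, let $J(z)=\int_z^\infty e^{-t}\,dt/t$. Define $z_1,z_2$ by $J(z_1)=r(u+v)$ and $J(z_2)=r(u+2v)$, and put

$$\mu^2=z_1^2+\frac{8e^{bz_1/2}}{u(u+v)\sqrt{1-\theta}},\qquad \varepsilon_0=\frac{z_2^2}{b\mu^2}.\tag{1.3}$$

This number does not depend on the penalty probabilities. For $\theta=0.1$, $k=1$ and $r=3$, we have $c^*\approx0.525$ and $\varepsilon_0\approx0.002$.

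**Theorem 1:** Let $0<\varepsilon\le\varepsilon_0$.

(a) If $S\neq\emptyset$, the automaton almost surely settles on an action of $S$, and $p(n)$ converges to the corresponding unit vector. Every action of $S$ is the final one with positive probability.

(b) If $S=\emptyset$, then almost surely every action is chosen infinitely often and $p(n)$ converges to no unit vector.

(c) If $i\in S$ and $\gamma\equiv\min_{j\notin S}\gamma_j>0$, then

$$E[T]\le\frac2\gamma\log\frac1{p_i(0)}+C,\tag{1.4}$$

where $C$ does not depend on $p(0)$. The first term is omitted if all actions are satisfactory.

In particular, $p_1(n)\to1$ almost surely if and only if $c_1<c^*\le\min_{j\ne1}c_j$.

### 1.1 Function $H$ and the Failure of Absolute Expediency

We first explain why the classical theory does not apply. Let $c_2=\dots=c_r=c$, and let $q=1-p_1$ be so small that $q\le\ell$ and $H(p_1)=1$. Penalties on the other actions then have no effect, and

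$$E[\Delta p_1\mid p]=p_1q\,[(1-c_1)\theta-c_1b]-q(1-c)\theta p_1=\theta p_1q\,[c-(1+k)c_1].$$

For $c_1<c<(1+k)c_1$, the best action loses probability on average, and the expected penalty increases. Thus $NL_H$ is not absolutely expedient for any parameter values. The conditions checked in [Ünsal97, Equation 6.29] require a multiplier that depends on $p$ alone, whereas $H(p_i)$ also depends on the chosen action.

### 1.2 Proof of Convergence to a Satisfactory Action

We use two standard facts [Williams91]. By *Lévy's lemma*, adapted events occur infinitely often exactly when their conditional probabilities have infinite sum, almost surely. By *Doob's theorem*, a submartingale bounded above by an integrable variable converges almost surely to a finite limit. Constants denoted by $C$ may change from line to line and never depend on $p(0)$.

Let $\xi=-u$ for a reward and $\xi=v$ for a penalty. When action $i$ is chosen, $\xi$ has mean $\gamma_i$ and

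$$\log m=\xi-\beta\,d(p_i),\qquad d(x)\equiv v-\log(1+bH(x))\in[0,v].\tag{1.5}$$

Sample the successive responses to action $i$ in advance, and let $W_n$ be the sum of their first $n$ values of $\xi$. This is a random walk with drift $\gamma_i$. It governs the behavior near the unit vectors, for every $\varepsilon>0$.

**Lemma 1:** If $i\notin S$, then almost surely $p_i(n)\not\to1$ and the automaton does not settle on $i$.

*Proof.* By Lévy's lemma, settling on $i$ implies $\sum_n(1-p_i(n))<\infty$, so it suffices to prove the first claim. Suppose $p_i(n)\to1$. Then $i$ is chosen infinitely often, and eventually $H(p_i)=1$. Other actions are eventually never rewarded, since a reward raises a probability to at least $\theta$. Their penalties eventually have no effect, by Equation 1.2. Hence $\log(1-p_i)$ eventually follows the increments of $W$, which forces $W_n\to-\infty$. This has probability zero when $\gamma_i\ge0$. ∎

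**Lemma 2:** Let $i\in S$ and $p_i(0)\ge\theta$. Let $\sigma$ be the first step at which another action is chosen. Then $P(\sigma=\infty)\ge1/C$ and $E[\sigma+1;\sigma<\infty]\le C$. On $\{\sigma=\infty\}$, $p_i(n)\to1$ almost surely.

*Proof.* While only $i$ is chosen, $1-p_i(n)\le(1-\theta)e^{W_n}$. This gives the last claim. The event that $W_n\le n\gamma_i/2$ for all $n$ has positive probability, because $W_n-n\gamma_i/2$ has negative drift. Given responses in this event, the probability that $\sigma=\infty$ is at least $\prod_{n\ge0}\big(1-(1-\theta)e^{n\gamma_i/2}\big)>0$.

Finally, choose $t\in(0,1]$ with $E[e^{t\xi}]<1$. Then $P(\sigma=n)\le E[\min\{1,e^{W_n}\}]\le(E[e^{t\xi}])^n$, which gives the second claim. ∎

It remains to show that unsatisfactory actions cannot take turns forever. The difficulty is the term $d$ in Equation 1.5, which slows the growth of every neglected action. However, a truncated penalty also leaves the chosen action with probability at most $b\varepsilon$. We construct a potential in which this second effect pays for the first.

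A dot denotes differentiation with respect to $\log x$. For a function $\phi$ on $(0,\infty)$, put

$$L\phi(x)=(1-c^*)\phi(xe^{-u})+c^*\phi(xe^{v})-\phi(x).$$

At penalty probability $c^*$, the variable $\xi$ has mean $0$ and variance $uv$. Taylor's formula therefore gives

$$\tfrac{uv}2\inf\ddot\phi\le L\phi(x)\le\tfrac{uv}2\sup\ddot\phi,\tag{1.6}$$

with the extrema taken over $[(1-\theta)x,(1+b)x]$. Define

$$h_0(x)=\frac1rJ(\mu\sqrt x),\qquad h=\max\{h_0-u-v,\,0\},\qquad G(p)=\sum_{j\notin S}h(p_j).$$

With $z=\mu\sqrt x$,

$$\dot h_0=-\frac{e^{-z}}{2r},\qquad \ddot h_0=\frac{ze^{-z}}{4r},\qquad xh_0\le\frac{ze^{-z}}{r\mu^2}.\tag{1.7}$$

Thus $h$ is convex in $\log x$, with slopes in $[-1/(2r),0]$. In particular, $Lh\ge0$.

**Lemma 3:** If $\varepsilon\le\varepsilon_0$, then in every state $p$,

$$E[\log m+\Delta G\mid p]\ \ge\ \frac12\sum_{i\notin S}p_i\gamma_i-(u+v)\sum_{i\in S}p_i.$$

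*Proof.* We start with two properties of $h$. Suppose first that $h(x)>0$, so that $z<z_1$. Since $h\ge h_0-u-v$ with equality at $x$, we have $Lh(x)\ge Lh_0(x)$. Equations 1.6, 1.7 and 1.3 give

$$\begin{aligned}(1-x)Lh(x)&\ge\frac{\mu^2-z_1^2}{\mu^2}\cdot\frac{uv}{8r}\sqrt{1-\theta}\;e^{-bz_1/2}\,ze^{-z}=(1-c^*)\frac{ze^{-z}}{r\mu^2}\\&\ge(1-c^*)\,xh_0(x)=x\,[(1-c^*)h(x)+v].\end{aligned}\tag{1.8}$$

Second, if $d(x)>0$, then $\pi(x)\le b\varepsilon\le z_2^2/\mu^2$, and so $h(\pi(x))\ge v$. Hence, for all $x\in(0,1)$,

$$h(\pi(x))\ge d(x).\tag{1.9}$$

Since $\xi$ takes only two values, we may write $h(p_je^\xi)-h(p_j)=Lh(p_j)-s_j\xi$, where $s_j\in[0,1/(2r)]$ depends only on $p_j$. Now suppose action $i$ is chosen. Because $m\le e^\xi$ and $h$ is nonincreasing,

$$\log m+\Delta G\ \ge\sum_{j\notin S,\,j\ne i}Lh(p_j)+a_i\xi+B_i,\qquad a_i=1-\sum_{j\notin S,\,j\ne i}s_j\in[\tfrac12,1].$$

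Here $B_i=-\beta d(p_i)$ for $i\in S$, and $B_i=\Delta h(p_i)-\beta d(p_i)$ for $i\notin S$.

For $i\in S$, we have $a_i\xi+B_i\ge-u-v$. For $i\notin S$, the mean of $a_i\xi$ is at least $\gamma_i/2$. After averaging over the chosen action, it is therefore enough to check that

$$(1-p_i)Lh(p_i)+p_iE[B_i\mid i\text{ chosen}]\ge0\qquad\text{for }i\notin S.$$

If $h(p_i)=0$, then $B_i\ge0$ by Equation 1.9. If $h(p_i)>0$, then $B_i\ge-h(p_i)$ for a reward and $B_i\ge-v$ for a penalty. Since $c_i\ge c^*$, the mean of $B_i$ is at least $-(1-c^*)h(p_i)-v$, and Equation 1.8 applies. ∎

**Lemma 4:** Let $\varepsilon\le\varepsilon_0$ and $1\in S$. Let $\tau$ be the first step at which a satisfactory action is chosen and rewarded. Then $\tau<\infty$ almost surely. If $\gamma>0$, then $E[\tau]\le(2/\gamma)\log(1/p_1(0))+C$.

*Proof.* Let $N(n)$ count the choices of satisfactory actions before step $n$, and let $N=N(\tau+1)$. Each such choice is rewarded with probability above $1-c^*$, so $E[N]\le1/(1-c^*)$. This settles the case in which all actions are satisfactory. Otherwise, by Lemma 3,

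$$X_n=\sum_{t<n}\log m(t)+G(p(n))-G(p(0))-\frac\gamma2n+\Big(u+v+\frac\gamma2\Big)N(n)$$

is a submartingale with $X_0=0$. Its increments are bounded above, since one step multiplies each $p_j$ by at least $\min\{\ell,1-\theta\}$.

Let $n\le\tau$. At each step $t<n$, either $p_1$ is multiplied by $m(t)$, or action 1 is penalized. In the second case $p_1$ is multiplied by a factor in $[\ell,1]$, while $m(t)\in[1,e^v]$. Hence $p_1(t+1)\le m(t)p_1(t)$, and

$$\sum_{t<n}\log m(t)\le\log\frac{p_1(n)}{p_1(0)}+CN.$$

By Equation 1.2, every action satisfies either $p_j(t+1)\ge m(t)p_j(t)$ or $p_j(t+1)\ge\ell$. So at each of these steps, the ratio $p_j/p_1$ either does not decrease or ends at a value of at least $\ell$. It follows that $p_j(n)\ge\ell\,p_j(0)\,p_1(n)$. The bound on the slope of $h$ then gives

$$G(p(n))-G(p(0))\le\frac12\log\frac1{\ell\,p_1(n)}.$$

Combining these estimates, we obtain

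$$X_n\le\frac12\log p_1(n)+\log\frac1{p_1(0)}-\frac\gamma2n+C(1+N)\qquad\text{for }n\le\tau.\tag{1.10}$$

By Doob's theorem, $X_{n\wedge(\tau+1)}$ has a finite limit. On $\{\tau=\infty\}$, Equation 1.10 then forces $\inf_np_1(n)>0$. By Lévy's lemma, action 1 is eventually rewarded, a contradiction. Taking expectations also gives

$$0\le E[X_{n\wedge(\tau+1)}]\le\log\frac1{p_1(0)}-\frac\gamma2E[n\wedge\tau]+C,$$

and we let $n\to\infty$. ∎

*Proof of Theorem 1.* Suppose $S\ne\emptyset$, and divide time into cycles. A cycle first waits until some satisfactory action $i$ is rewarded, after which $p_i\ge\theta$. It then continues up to and including the first choice of another action.

Each wait is finite by Lemma 4. By Lemma 2, each cycle lasts forever with conditional probability at least $1/C$. The number of cycles is therefore dominated by a geometric variable, and the automaton settles in $S$ with $p(n)$ converging. Any $i\in S$ can be rewarded at step 0 and kept forever. This proves (a).

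A finite cycle ends with $p_i\ge(1-\theta)\min\{\theta,\ell\}$. So when $\gamma>0$, every wait after the first has conditional mean at most $C$. Summing the bounds of Lemmas 2 and 4 over the cycles proves (c).

If $S=\emptyset$, repeat the proof of Lemma 4 with $N=0$ and with $\tau$ the first choice of action 1. It shows that action 1 is chosen almost surely from every state, and hence infinitely often. The same holds for every action. Together with Lemma 1, this proves (b). ∎

## 2 A Trap Made of Two Actions: $NL_H$ with Larger $\varepsilon$

Fix $k$ and $r$, and let $\theta\to0$. Then $z_1\sim z_2\sim\log(1/\theta)$ and $\mu^2\sim8/((1+k)\theta^2)$. Equation 1.3 becomes

$$\varepsilon_0\sim\frac{1+k}{8k}\,\theta\log^2\frac1\theta.\tag{2.1}$$

We now show that Theorem 1 fails just above this value.

**Theorem 2:** Fix $k>0$, $r\ge3$ and $\lambda>1$. For all sufficiently small $\theta$ and every $\varepsilon\in[\lambda\varepsilon_0,1]$, there is $\zeta>0$ with the following property. If $c_2,c_3\in[c^*,c^*+\zeta]$, then with positive probability only actions 2 and 3 are ever chosen, each infinitely often. This holds for every $p(0)$ and all values of the other penalty probabilities, including $c_1=0$.

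### 2.1 Proof of Non-Convergence

We again construct a potential, now with the opposite drift.

**The potential.** Choose $\kappa\in(0,1)$ with $(1+\kappa)^2/(1-\kappa)<\lambda$. Set

$$z_*=(1+\kappa)\log\frac1\theta,\qquad \nu^2=\frac{8(1-\kappa)}{u(u+v)},\qquad \delta=\frac{z_*^2}{\nu^2},\qquad \rho=(1+z_*)e^{-z_*}.$$

We have $\delta\sim b\varepsilon_0(1+\kappa)^2/(1-\kappa)$, $\ell\ge\lambda b\varepsilon_0/(1+2b)$ and $\rho=o(\theta)$. So for small $\theta$,

$$\delta\le(1-\theta)\min\{\ell,\theta\},\qquad 3\rho\le\tfrac12c^*v,\qquad H(x)=1\text{ for }x\ge\tfrac13.\tag{2.2}$$

In this section, $z=\nu\sqrt x$. Let $g(x)=0$ for $x\ge\delta$, and let

$$g(x)=\frac2{1-\rho}\int_z^{z_*}te^{-t}\log\frac tz\,dt\qquad\text{for }x<\delta.$$

Since $\int_0^{z_*}te^{-t}dt=1-\rho$, differentiation gives

$$1+\dot g=\frac1{1-\rho}\int_0^{\min\{z,z_*\}}te^{-t}dt,\qquad \ddot g=\frac{z^2e^{-z}}{2(1-\rho)}\,\mathbf 1\{z<z_*\}.\tag{2.3}$$

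The function $\dot g$ is Lipschitz in $\log x$, so Equation 1.6 applies to $g$.

The inequality $\log(t/z)\ge1-z/t$ gives $(1-\rho)g\ge2(e^{-z}-\rho)$. This also holds trivially for $z\ge z_*$. With $\bar g=\min\{g,3\}$, and using $\rho\le1/3$, we get $2e^{-z}/(1-\rho)\le\bar g+3\rho$.

For $x<\delta/(1-\theta)$, it follows that

$$Lg(x)\le\frac{uv\nu^2}{8}(1+b)e^{\theta z}\,x\,(\bar g+3\rho)\le(1-c^*)\,x\,(\bar g+3\rho).$$

The last step holds for small $\theta$, because $uv\nu^2/8=(1-\kappa)(1-c^*)$ and $\theta z\to0$ uniformly in this range. In the same range, $d(x)=v$ by Equation 2.2. Outside it, $Lg=0$. Therefore, for all $x\in(0,1)$,

$$Lg(x)\le x\,\big[(1-c^*)\bar g(x)+\tfrac12c^*d(x)\big].\tag{2.4}$$

**The drift.** Let $y=1-p_2-p_3$ and $x=\min\{p_2,p_3\}$. Define

$$Y(p)=\log y+g(p_2)+g(p_3)+\tfrac14p_2p_3.$$

Consider a state with $y\le x$, and say $p_2=x$. Then $p_3\ge1/3$. Hence $H(p_3)=1$ and, for small $\theta$, $g(p_3)=0$ both before and after the step.

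When action 2 or 3 is chosen, we have $\Delta Y\le Z\equiv Z_1+\frac14Z_2$, where $Z_2=\Delta(p_2p_3)$ and

$$Z_1=\begin{cases}\xi+g(xe^\xi)-g(x)&\text{if 3 is chosen,}\\-u-\bar g(x)&\text{if 2 is rewarded,}\\ v-d(x)&\text{if 2 is penalized.}\end{cases}$$

In the last case we used $g(\pi(x))=g(x)$, which follows from Equation 1.2 and $\delta\le\ell$. When any other action is chosen, put $Z_1=Z_2=0$.

Suppose first that $c_2=c_3=c^*$. Equation 2.4 gives

$$E[Z_1]=p_3Lg(x)-x\,[(1-c^*)\bar g(x)+c^*d(x)]\le-\tfrac12c^*xd(x).$$

Let $w=m-1$, and let $E_i$ denote expectation given that $i$ is chosen. Equation 1.1 gives

$$E[Z_2]=p_2p_3\sum_{i=2,3}\big[(2p_i-1)E_i[w]-(1-p_i)E_i[w^2]\big].$$

By Jensen's inequality, $E_3[w]=E_3[e^\xi]-1\ge0$. Also, $E_2[w]=E_3[w]-c^*b(1-H(x))$. The linear terms thus sum to

$$-2yE_3[w]+(1-2x)c^*b(1-H(x))\le2c^*d(x),$$

where we used $d\ge b(1-H)/(1+b)$. For the quadratic terms, $\sum_i(1-p_i)E_i[w^2]\ge(1-c^*)\theta^2$. Since $x/3\le p_2p_3\le x$, we conclude that

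$$E[Z]\le-\tfrac1{12}(1-c^*)\theta^2x.\tag{2.5}$$

**The trap.** Now fix $\theta$ and $\varepsilon$. By Equation 2.3, $0\le1+\dot g(x)\le Cx$. Hence $|Z|\le Cx$ when 3 is chosen. When 2 is chosen, which has probability $x$, we have $|Z|\le C$.

It follows that $E[Z^2]\le Cx$, and that moving $c_2,c_3$ by at most $\zeta$ changes $E[Z]$ by at most $C\zeta x$. Use Equation 2.5 and the inequality $e^t\le1+t+t^2$ for $|t|\le1$. We obtain constants $\zeta\in(0,1-c^*)$ and $s,a\in(0,1]$ such that, for $c_2,c_3\in[c^*,c^*+\zeta]$,

$$E[e^{sZ}]\le1-ax\qquad\text{whenever }y\le x.$$

Integrating the bound on $1+\dot g$ shows that $g(x)+\log x$ is bounded on $(0,1)$. So $e^{sY}\ge a'(y/x)^s$ in all states, for some $a'>0$. Define

$$U(p)=\min\{1,\ e^{sY(p)}/(aa')\}.$$

If $U(p)<1$, then $y<x$ and $axU(p)\ge x(y/x)^s\ge y$. Writing $p'$ for the next state, we then have

$$y+E[U(p');\ \text{2 or 3 is chosen}]\le y+(1-ax)U(p)\le U(p).$$

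By induction on $n$, the probability of choosing an action outside $\{2,3\}$ within $n$ steps is at most $U(p)$. The bound is trivial when $U(p)=1$.

Finally, start from any $p(0)$ and let actions 2 and 3 be chosen and rewarded alternately. Then $y\to0$, while $p_2,p_3\ge\theta(1-\theta)\ge\delta$ after two steps. So $Y\to-\infty$, and a finite such sequence, which has positive probability, reaches a state with $U<1$. From that state, no other action is ever chosen with probability at least $1-U>0$. By Lemma 1, both 2 and 3 are then chosen infinitely often. ∎

### 2.2 Notes on the Choice of Parameters

The ratio $k$ was introduced to control speed, but it also sets the aspiration level, since $c^*\to1/(1+k)$ as $\theta\to0$. Take the ideal environment $c=[0\ \ 0.8\ \ 0.5]$ of [Ünsal97, Figure 6.4], with $\theta=0.1$ and $\varepsilon=10^{-4}$. For $k=2$, we have $c^*\approx0.366$, and the automaton finds the optimal action almost surely. For $k=1$, we have $c^*\approx0.525$, and it settles on the third action with positive probability.

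Theorem 2 also shows that $\varepsilon$ cannot be fixed once and for all. For $r\ge3$ and any fixed $\varepsilon\le1$, making the step size small enough creates environments with a trap. The sharpness of $\varepsilon_0$ is asymptotic, and we do not determine the exact transition at a fixed $\theta$.

## 3 Comparison of $NL_H$ with All Absolutely Expedient Schemes

One might hope to restore absolute expediency while keeping the fast recovery in Equation 1.4. This is impossible. Let $M(n)=\sum_ic_ip_i(n)$. We need only the weak form of absolute expediency: $E[M(n+1)\mid p(n)]\le M(n)$ in every environment and every reachable state.

**Theorem 3:** Consider any such scheme, in an environment with $c_2=\dots=c_r$, and let $p_1(0)=x$. Let $\tau_1$ be the first step at which action 1 is chosen. For $0<a\le1$, let $T_a$ be the first $n$ with $p_1(n)\ge a$. Then

$$P(\tau_1<n)\le nx,\qquad P(T_a\le n)\le(n+1/a)\,x.\tag{3.1}$$

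In particular, $E[\tau_1]\ge1/(2x)-1$.

*Proof.* We first recall why $p_1(n)$ is a martingale when all penalty probabilities are equal, a known property [Aso79, Börgers04]. Fix a state, and let $D(c)$ be the expected change of $p$ in environment $c$. This vector is affine in $c$, its components sum to zero, and $c\cdot D(c)\le0$. Taking $c=(t\pm s,t,\dots,t)$ and letting $s\downarrow0$ gives $D_1(t,\dots,t)=0$ for $0<t<1$. By continuity, this also holds for $t=0$ and $t=1$.

In the environment $(c_2,\dots,c_2)$, action 1 is therefore chosen with probability $x$ at each step. By the maximal inequality, $p_1$ ever reaches $a$ with probability at most $x/a$. So the events $\{\tau_1\ge n\}$ and $\{\tau_1\ge n,\ T_a>n\}$ have probabilities at least $1-nx$ and $1-(n+1/a)x$, respectively.

Both events consist of histories in which action 1 is not chosen. Their probabilities are thus the same for every value of $c_1$, which proves Equation 3.1. Summing $\max\{1-nx,0\}$ over $n\ge1$ gives the last claim. ∎

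When $c_1<c^*<c_2=\dots=c_r$ and $\varepsilon\le\varepsilon_0$, the scheme $NL_H$ has *settled* on the best action after $O(\log(1/x))$ steps on average. Every absolutely expedient scheme needs at least $1/(2x)-1$ steps on average to try that action once.

This separation is visible in the original simulations. Case (b) of [Ünsal97, Table 6.4] has $x=0.005$, $a=0.995$ and $c_2=c_3=1$. Summing Equation 3.1 gives $E[T_a]\ge99$ for every absolutely expedient scheme. All eight averages reported there for the classical scheme exceed this bound, the smallest being 117.84. Five of the eight averages for $NL_H$ are below it, the smallest being 23.53.
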